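\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\alg}{\textsf{LeAP-SSN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\title{Superlinear Convergence of \alg{} under Partial Smoothness:\\ Counterexamples and a Critical Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
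Alphonse, Dvurechensky, Papadopoulos and Sirotenko obtain superlinear convergence of their regularised proximal semismooth Newton method \alg{} for partly smooth objectives $f+\psi$ on $\R^n$ when $\nabla f$ is $C^1$ along the active manifold. They leave open whether this hypothesis can be removed. We keep their other hypotheses (a Polyak--\L{}ojasiewicz condition, local convexity, semismoothness, positive semidefinite Newton derivatives and strict complementarity) and show that it cannot. For every $\kappa>1$ we split a two-variable quadratic of condition number $\kappa$ into convex piecewise quadratic parts. With its standard acceptance test and from an open set of initialisations, the method then converges linearly with a factor arbitrarily close to $(\kappa-1)/(\kappa+1)$, although one unregularised step solves the problem.

We next assume only that the tangential block of the Newton derivative is continuous along the manifold. Convergence is then always R-superlinear. For a nonsingular reduced Hessian, the guarantee of Q-superlinear convergence is decided by the modulus $\omega_*(r)=2^{-\sqrt{2\log_2(1/r)}}$. It holds if the second-order remainders at the solution have modulus $o(\omega_*)$. It fails, even over any fixed number of steps, for a strongly convex problem in $\R^3$ with $\psi(x)=|x_3|$ and modulus $O(\omega_*)$. A further example shows that the original theorem needs a compatibility condition between the Newton derivative and the manifold.
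\end{abstract}

\section{Introduction}
Our subject is the asymptotic speed of a globalised semismooth Newton (SSN) method for
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\{F(x)\coloneqq f(x)+\psi(x)\},\tag{P}
\end{equation}
where $\psi$ is convex and $\nabla f$ is Lipschitz with a Newton derivative $H$. The method is \alg{}, due to Alphonse, Dvurechensky, Papadopoulos and Sirotenko \cite{ADPS}. It adds a quadratic term with weight $\lambda$ to the proximal Newton model. Each iteration first halves $\lambda$ and then doubles it until two acceptance tests are passed. Under a Polyak--\L{}ojasiewicz (PL) condition the iterates converge linearly from any starting point.

The general superlinear theory in \cite{ADPS} rests on a Dennis--Mor\'e-type condition, which refers to the iterates themselves. For discontinuous $H$, the one result that avoids such a condition is \cite[Theorem 6.15]{ADPS}. It assumes that $F$ is partly smooth relative to a manifold $\M$, that strict complementarity holds, and that the restriction $\nabla f|_{\M}$ is $C^1$. Directly after the theorem, its authors raise the problem of removing the last hypothesis.

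There are good reasons to expect that this is possible. The iterates reach $\M$ in finitely many steps without the hypothesis, the objective is $C^2$ on $\M$, and the classical SSN method needs no continuity of $H$. We show that the hypothesis nevertheless cannot be dropped, and we determine how much of the conclusion survives under a natural weakening of it.

\subsection{Contributions}
We work in finite dimensions under Assumption \ref{ass:main}, which collects the remaining hypotheses of \cite[Theorem 6.15]{ADPS}. Let $A$ be the Hessian of $F|_{\M}$ at the limit of the iterates (the reduced Hessian). If $A$ is nonsingular, let $\kappa$ be its condition number. Without further conditions on $H$ we obtain the following.
\begin{enumerate}[label=(\arabic*)]
\item For every $\kappa>1$ and the standard test parameter $\alpha=1/2$, convergence can be linear with a factor arbitrarily close to the steepest descent factor $(\kappa-1)/(\kappa+1)$. This happens for a quadratic $F$ on $\R^2$ and an open set of initialisations, see Theorem \ref{thm:linear}.
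\item If $A$ is nonsingular, then $\limsup_k\lambda_k\le 2L\min\{\kappa-1,2\}$, where $L$ is the Lipschitz constant of the linearisation error. The example attains this bound up to an absolute factor, and $\kappa=1$ is the only condition number that forces superlinear convergence, see Proposition \ref{prop:upper}.
\item Even $\nabla f|_{\M}\in C^1$ does not suffice by itself. Theorem 6.15 of \cite{ADPS} needs a condition linking $H$ to the derivative of $\nabla f|_{\M}$, which its proof uses implicitly, see Proposition \ref{prop:compat}.
\end{enumerate}
We then assume that the tangential block of $H$ is continuous along $\M$ (Assumption \ref{ass:tan}). This allows kinks in the normal component of $\nabla f$. A suitable choice of generalised Hessian satisfies it whenever $\psi|_{\M}$ is $C^2$. Let $\omega$ be the modulus of the second-order remainders at the solution, defined in \eqref{eq:modulus}, and let
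\begin{equation}\label{eq:critical}
\omega_*(r)\coloneqq 2^{-\sqrt{2\log_2(1/r)}},\qquad 0<r\le1 .
\end{equation}
\begin{enumerate}[label=(\arabic*)]\setcounter{enumi}{3}
\item Convergence is always R-superlinear, also to non-isolated minimisers, see Theorem \ref{thm:R}.
\item Convergence is Q-superlinear if $A$ is nonsingular and $\omega=o(\omega_*)$. For singular $A$ it suffices that $\omega=o(\omega_*^{\sqrt2})$. Both conditions cover all H\"older moduli, see Theorem \ref{thm:Q}.
\item The condition $o(\omega_*)$ cannot be relaxed to $O(\omega_*)$. For all admissible test parameters there is a strongly convex example with $\psi(x)=|x_3|$ in which, from an open set of starting points, infinitely many steps reduce the error by a factor as close to $1$ as prescribed, see Theorem \ref{thm:critical}.
\end{enumerate}
Table \ref{tab} lists the guarantees next to the examples that limit them.

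\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Additional assumption}&\textbf{Guaranteed convergence}&\textbf{Limiting example}\\
\midrule
none&linear \cite{ADPS}&Theorem \ref{thm:linear}\\
$\nabla f|_{\M}\in C^1$, any Newton derivative&linear \cite{ADPS}&Proposition \ref{prop:compat}\\
Assumption \ref{ass:tan}&R-superlinear&Theorem \ref{thm:critical}\\
Assumption \ref{ass:tan}, $A$ nonsingular, $\omega=o(\omega_*)$&Q-superlinear&Theorem \ref{thm:critical}\\
Assumption \ref{ass:tan}, $\omega=o(\omega_*^{\sqrt2})$&Q-superlinear&sharpness open\\
\bottomrule
\end{tabular}
\caption{Behaviour of \alg{} under Assumption \ref{ass:main}. The first two examples use $\alpha=1/2$.}\label{tab}
\end{table}

The positive results rest on the direction of the iterates. Semismoothness makes the Newton model accurate along the segment from the iterate to the solution. On $\M$, the regularised step acts on the error as inverse iteration with $A$. It therefore turns the error towards an eigenspace, after which the steps run along that segment. This alignment persists as long as the remainders are small compared with $\lambda$. After $n$ halvings, $\lambda$ is about $2^{-n}$ and the error is about $2^{-n^2/2}$, which explains \eqref{eq:critical}.

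\subsection{Related literature}
\paragraph{Related work on regularised SSN methods.} The local theory of SSN goes back to, among others, Qi and Sun \cite{QS}. The first acceptance test of \alg{} follows \cite{DMN}. Dennis--Mor\'e-type conditions for regularised proximal SSN appear in \cite{PSJ,ADPS}. The successor paper \cite{ADS} also obtains superlinear convergence from such conditions or from continuity of $H$. Lee and Wright \cite{LW} treat degenerate solutions with continuous but non-Lipschitz Hessians.

\paragraph{Related work on partial smoothness.} The notion is due to Lewis \cite{Lewis}, and the identification theorem to Hare and Lewis \cite{HL}. The Newton methods of \cite{MM,BIM} use the active manifold explicitly, and \cite{HTPW} analyses SSN for residual maps that are smooth along a manifold. In contrast, \alg{} never computes $\M$, and its first test also sees the normal component of the linearisation error.

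\paragraph{Related work on projected Hessians and asymptotic directions.} In sequential quadratic programming, accuracy of the tangential block of the Hessian gives two-step superlinear convergence \cite{Powell}, but not one-step superlinear convergence \cite{Byrd,Yuan}. Theorems \ref{thm:R} and \ref{thm:critical} are analogues of these facts, with a different cause and a weaker guarantee. The cycle in Theorem \ref{thm:linear} imitates the zigzag of steepest descent analysed by Akaike \cite{Akaike}. The alignment argument is of Poincar\'e--Perron type, see \cite{Pituk}, and uses the classical decrease of the Rayleigh quotient under inverse iteration.

\paragraph{Summary.} The closest earlier result is \cite[Theorem 6.15]{ADPS}. We know of no work that decides whether its smoothness hypothesis is needed, or that identifies the regularity at which its conclusion is lost.

\subsection{Organisation of the paper}
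Section \ref{sec:prelim} states the method, the assumptions and some basic estimates. Section \ref{sec:linear} treats linear convergence. Section \ref{sec:super} proves the superlinear guarantees, and Section \ref{sec:critical} constructs the example at the critical modulus.

\section{Technical preliminaries}\label{sec:prelim}
Norms are Euclidean. We call $H$ a \emph{Newton derivative} of $\nabla f$ at $x$ if
\[
\nabla f(x+h)-\nabla f(x)-H(x+h)h=o(\|h\|)\quad\text{as }h\to0.
\]
A function is \emph{piecewise quadratic} if it is $C^1$ and is quadratic on each of finitely many full-dimensional polyhedra covering $\R^n$. Choosing at each point any convex combination of the Hessians of the pieces containing it gives a Newton derivative everywhere.

A sequence $x_k\to x^*$ converges \emph{$\ell$-step Q-superlinearly} if $\|x_{k+\ell}-x^*\|=o(\|x_k-x^*\|)$, and \emph{Q-superlinearly} if this holds for $\ell=1$. It converges \emph{R-superlinearly} if $\|x_k-x^*\|^{1/k}\to0$.

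We have $\partial F=\nabla f+\partial\psi$, and $F$ is subdifferentially regular. Thus $F$ is \emph{partly smooth} at $x^*$ relative to a $C^2$ manifold $\M\ni x^*$ if the following hold: $F|_{\M}$ is $C^2$ near $x^*$; the map $\partial F|_{\M}$ is nonempty-valued near $x^*$ and continuous at $x^*$; and the affine hull of $\partial F(x^*)$ is a translate of the normal space to $\M$ at $x^*$.

\subsection{The algorithm}
For $H(x)\succeq0$ and $\lambda>0$, the trial point at $x$ is
\begin{equation}\label{eq:step}
x_+=x_+(\lambda,x)\coloneqq\argmin_y\Big\{\ip{\nabla f(x)}{y-x}+\tfrac12\ip{(H(x)+\lambda I)(y-x)}{y-x}+\psi(y)\Big\}.
\end{equation}
Write $d=x_+-x$ and define the linearisation error
\[
E(x,y)\coloneqq\nabla f(y)-\nabla f(x)-H(x)(y-x).
\]
The optimality condition of \eqref{eq:step} gives the subgradient $F'(x_+)\coloneqq E(x,x_+)-\lambda d\in\partial F(x_+)$. Given $\alpha\in(0,1/2]$ and $\beta\in(0,1/2)$, the trial is accepted if
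\begin{equation}\label{eq:tests}
\ip{F'(x_+)}{-d}\ge\frac\alpha\lambda\|F'(x_+)\|^2\qquad\text{and}\qquad F(x)-F(x_+)\ge\beta\lambda\|d\|^2 .
\end{equation}
The standard values are $\alpha=1/2$ and $\beta=1/4$.

The method starts from $x_0$ and $\Lambda_0>0$. Iteration $k$ tries $\lambda=\Lambda_k,2\Lambda_k,4\Lambda_k,\dots$ at $x_k$. With $\lambda_k$ the first accepted value, it sets $x_{k+1}=x_+(\lambda_k,x_k)$ and $\Lambda_{k+1}=\lambda_k/2$. In particular $\lambda_{k+1}\ge\lambda_k/2$. We put $\tilde x_k\coloneqq x_+(\lambda_k/2,x_k)$ and say that iteration $k$ \emph{backtracks} if $\lambda_k>\Lambda_k$. In that case $\tilde x_k$ was rejected.

\begin{lem}\label{lem:tests}
Let $E=E(x,x_+)$.
\begin{enumerate}[label=(\roman*)]\itemsep=0em
\item For $\alpha=1/2$, the first test is equivalent to $\|E\|\le\lambda\|d\|$, with the same cases of equality.
\item If $F$ is convex on a ball containing $x$ and $x_+$, and $\|E\|\le\lambda\|d\|/2$, then the trial is accepted.
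\item If the trial is accepted, then $\|F'(x_+)\|\le\lambda\|d\|/\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
Expanding gives $2\lambda\ip{F'(x_+)}{-d}-\|F'(x_+)\|^2=\lambda^2\|d\|^2-\|E\|^2$. This proves (i) and the first test in (ii). For the second test, convexity gives $F(x)-F(x_+)\ge\lambda\|d\|^2-\ip Ed\ge\lambda\|d\|^2/2$. Item (iii) is the Cauchy--Schwarz inequality applied to the first test.
\end{proof}

\subsection{Main assumptions}
The first assumption consists of the hypotheses of \cite[Theorem 6.15]{ADPS} without $\nabla f|_{\M}\in C^1$. For simplicity we ask for $H\succeq0$ everywhere, so that \eqref{eq:step} always has a unique solution.

\begin{ass}\label{ass:main}
\begin{enumerate}[label=(\roman*)]\itemsep=0em
\item The function $\psi$ is proper, convex and lower semicontinuous, $\nabla f$ is Lipschitz, and the matrices $H(x)$ are symmetric, positive semidefinite and uniformly bounded. Problem \eqref{eq:P} has a solution, and $\dist(0,\partial F(x))^2\ge2\mu(F(x)-\min F)$ on $\operatorname{dom}F$ for some $\mu>0$.
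\item Let $x^*$ be the limit of the iterates, which exists and is a minimiser by (i) and \cite[Theorem 4.3]{ADPS}. Near $x^*$, the function $F$ is convex and $H$ is a Newton derivative of $\nabla f$ at every point.
\item $F$ is partly smooth at $x^*$ relative to $\M$, and $0\in\ri\partial F(x^*)$.
\end{enumerate}
\end{ass}

We normalise $x^*=0$ and $F(0)=0$. We assume $x_k\ne0$ for all $k$, since otherwise the method terminates finitely. We fix $L$ such that $E(x,\cdot)$ is $L$-Lipschitz for every $x$. The letters $c,C$ denote positive constants independent of $k$.

For $x\in\M$, let $P_x$ be the orthogonal projector onto the tangent space at $x$. Let $T$ be the tangent space at $0$ and $P=P_0$. As $\M$ is $C^2$, we have $P_x=P+O(\|x\|)$ and $Px=x+O(\|x\|^2)$ on $\M$. Every $v\in\partial F(x)$ satisfies $P_xv=\grad F(x)$, the gradient of $F|_{\M}$. Moreover
\[
\grad F(x)=Ax+o(\|x\|),\qquad x\in\M,
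\]
where the reduced Hessian $A\succeq0$ is extended by zero on $T^\perp$. We call $A$ \emph{nonsingular} if it is positive definite on $T$.

The second assumption is used only where it is named.

\begin{ass}\label{ass:tan}
The tangential block $PH(x)P$ has a limit $B$ as $x\to0$ in $\M\setminus\{0\}$.
\end{ass}

Under both assumptions, and for small $r$, let $\omega(r)$ be the least number $\omega\ge r$ such that, whenever $0<\|x\|\le r$,
\begin{equation}\label{eq:modulus}
\begin{gathered}
\|\nabla f(x)-\nabla f(0)-H(x)x\|\le\omega\|x\|,\\
\|\grad F(x)-Ax\|\le\omega\|x\|\quad\text{and}\quad\|PH(x)P-B\|\le\omega\qquad\text{if }x\in\M .
\end{gathered}
\end{equation}
The function $\omega$ is nondecreasing and tends to $0$ as $r\to0$.

If $\psi|_{\M}$ is $C^2$, as for the $\ell^1$-norm on a fixed sign pattern, then $f|_{\M}=F|_{\M}-\psi|_{\M}$ is $C^2$ too. Assumption \ref{ass:tan} is then a matter of choosing $H$.

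\begin{lem}\label{lem:clarke}
Let $\nabla f$ be Lipschitz and $f|_{\M}$ be $C^2$. Then the Clarke Jacobian of $\nabla f$ has a selection $H$ for which $x\mapsto P_xH(x)P_x$ is continuous on $\M$. Such an $H$ satisfies Assumption \ref{ass:tan}.
\end{lem}
\begin{proof}
Let $g$ be a local $C^2$ parametrisation of $\M$. The matrix function $S=\nabla^2(f\circ g)-\sum_i(\partial_if\circ g)\nabla^2g_i$ is continuous. It suffices to find, for each $u$, an element $H$ of the Clarke Jacobian at $g(u)$ with $g'(u)^\top Hg'(u)=S(u)$. This condition does not depend on the parametrisation.

Let $f_\varepsilon$ be mollifications of $f$. They converge to $f$ locally in $C^1$, so the chain rule gives $g'^\top(\nabla^2f_\varepsilon\circ g)g'\to S$ in the sense of distributions. Average $\nabla^2f_\varepsilon\circ g$ against a smooth probability density supported within distance $\delta$ of $u$. Take a limit point as $\varepsilon\to0$ and then as $\delta\to0$. The resulting matrix satisfies the required identity. It lies in the closed convex hull of the Hessians of $f$ over every neighbourhood of $g(u)$, and hence in the Clarke Jacobian.
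\end{proof}

For convex $f$ whose gradient is semismooth in the sense of \cite{QS}, every such selection is a positive semidefinite Newton derivative.

\begin{remark}[A regression problem with a nonsmooth normal derivative]\label{rem:svr}
Let $\varrho_i(y)=\ip{a_i}y-b_i$, $a_i\neq0$, be the residuals of a solvable linear system. Regression with a squared insensitive loss and a learned tube width $z$ leads to
\[
f(y,z)=\tfrac12\sum_i\big(\max\{0,\varrho_i(y)-z\}^2+\max\{0,-\varrho_i(y)-z\}^2\big)+\tfrac12z^2,\qquad\psi(y,z)=|z| .
\]
Here $F$ is convex and grows quadratically away from its solution set, so it satisfies the PL condition. On $\M=\{z=0\}$ it is the least squares objective. However, $\partial_zf(y,0)=-\sum_i|\varrho_i(y)|$, so $\nabla f|_{\M}$ is not differentiable at any solution. If $H$ gives each hinge the weight $1/2$ at its kink, then Assumptions \ref{ass:main} and \ref{ass:tan} hold with $\omega(r)=r$.
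\end{remark}

\subsection{Useful estimates}
\begin{lem}\label{lem:basic}
Let Assumption \ref{ass:main} hold. Put $\nu=1$ if $A$ is nonsingular and $\nu=1/2$ otherwise. Then $\lambda_k\le\bar\lambda$ for some $\bar\lambda$. For all large $k$ we have $x_k,\tilde x_k\in\M$ and
\begin{gather}
c\|x_k\|\le\|x_+-x_k\|\le C\|x_k\|\qquad\text{for }x_+\in\{x_{k+1},\tilde x_k\},\label{eq:length}\\
\|x_{k+1}\|\le C\lambda_k^\nu\|x_k\|,\qquad\sum_{j\ge k}\|x_j\|\le C\|x_k\|.\label{eq:contract}
\end{gather}
\end{lem}
\begin{proof}
Boundedness of $\lambda_k$ and identification of $\M$ are \cite[Lemma 3.1 and Proposition 6.14]{ADPS}. Let $r_k=\|x_{k+1}-x_k\|$. Lemmas 2.5, 3.3 and 4.4 of \cite{ADPS} state, respectively, that
\[
\|\tilde x_k-x_{k+1}\|\le\tfrac12\|\tilde x_k-x_k\|,\qquad r_{k+1}^2\le C\lambda_kr_k^2,\qquad\|x_k\|\le Cr_k .
\]
None of these results uses smoothness of $\nabla f|_{\M}$. By the second test and $F(x)=O(\|x\|^2)$ on $\M$,
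\[
\|x_{k+1}\|\le Cr_{k+1}\le C\sqrt{\lambda_k}\,r_k\le C\sqrt{F(x_k)}\le C\|x_k\|.
\]
Hence $r_k\le C\|x_k\|$. Since $\frac23r_k\le\|\tilde x_k-x_k\|\le2r_k$, we obtain \eqref{eq:length}, and also the first part of \eqref{eq:contract} with $\nu=1/2$. If $A$ is nonsingular, Lemma \ref{lem:tests}(iii) gives $\|x_{k+1}\|\le C\|\grad F(x_{k+1})\|\le C\lambda_kr_k$, which is the case $\nu=1$.

Finally, local convexity, the first test and the PL condition give $F(x_k)\ge(1+2\alpha\mu/\bar\lambda)F(x_{k+1})$. Summing $\|x_{j+1}\|\le C\sqrt{F(x_j)}$ over $j\ge k$ proves the last estimate.
\end{proof}

The next lemma says that only motion away from the segment $[0,x]$ causes a substantial linearisation error. Its proof uses the familiar chain rule for Newton derivatives along curves, compare \cite{DD}.

\begin{lem}\label{lem:ray}
Let Assumption \ref{ass:main} hold. Then $\|E(x,y)\|\le L\dist(y,[0,x])+o(\|x\|)$ as $x\to0$, uniformly in $y$.
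\end{lem}
\begin{proof}
Let $G(t)=\nabla f(tx)-\nabla f(0)$ for $t\in[0,1]$, and let $\varepsilon>0$. For small $x$, Newton differentiability at $0$ gives $\|G(t)-tH(tx)x\|\le\varepsilon t\|x\|$. The Lipschitz curve $G$ is differentiable at almost every $t$. At such $t$, Newton differentiability at $tx$ yields $H(t'x)x\to G'(t)$ as $t'\to t$, $t'\ne t$. Hence $\|G(t)-tG'(t)\|\le\varepsilon t\|x\|$ almost everywhere. Integrating the derivative of $G(t)/t$ gives
\[
\|G(t)-tG(1)\|\le\varepsilon t\ln(1/t)\|x\|\le\varepsilon\|x\| .
\]
Therefore $E(x,tx)=G(t)-tG(1)-(1-t)(G(1)-H(x)x)$ has norm at most $2\varepsilon\|x\|$. It remains to use that $E(x,\cdot)$ is $L$-Lipschitz.
\end{proof}

\section{Linear convergence without a condition along the manifold}\label{sec:linear}
In this section we show that Assumption \ref{ass:main} alone does not give superlinear convergence, and we quantify the failure in terms of the reduced Hessian.

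\subsection{An example with the steepest descent rate}
\begin{theorem}[Linear convergence, partly smooth objective]\label{thm:linear}
Let $\kappa>1$, $\varepsilon\in(0,1)$, $\alpha=1/2$ and $\beta\in(0,1/2)$. There are convex piecewise quadratic functions $f,\psi$ on $\R^2$, with $f$ strongly convex, such that
\[
f(s,w)+\psi(s,w)=\tfrac12(s^2+\kappa w^2)
\]
and Assumption \ref{ass:main} holds with $\M=\R^2$ and $L=\kappa$. For all $(x_0,\Lambda_0)$ in a nonempty open set, $H(x_k)$ is the classical Hessian of $f$ at every iterate, $\lambda_k=\Lambda_0>(\kappa-1)/4$ for all $k$, and
\[
\lim_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge(1-\varepsilon)\frac{\kappa-1}{\kappa+1}.
\]
The step \eqref{eq:step} with $\lambda=0$ reaches the solution from every point.
\end{theorem}
\begin{proof}
\emph{Step 1: the splitting.} Let $A=\diag(1,\kappa)$. For $\sigma\in(0,\kappa^{-1/2})$ and $\tau\in(0,1)$, to be chosen below, set
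\[
\mathcal K=\{(s,w):|w|\le\sigma s\},\qquad\psi(x)=\frac\tau2\min_{v\in\mathcal K}\ip{A(x-v)}{x-v},\qquad f(x)=\tfrac12\ip{Ax}x-\psi(x).
\]
Both functions are piecewise quadratic and positively homogeneous of degree two. The Hessians of the pieces of $\psi$ lie between $0$ and $\tau A$. Let $H(x)$ be the Hessian of a piece of $f$ containing $x$. Then $(1-\tau)A\preceq H(x)\preceq A$, and Assumption \ref{ass:main} holds with $L=\kappa$.

Since $\nabla f(x)=H(x)x$, the trial point is the unique solution of
\[
H(x)x_++\nabla\psi(x_+)+\lambda x_+=\lambda x .
\]
For $\lambda=0$ the solution is $x_+=0$.

On the sectors $S_\pm=\{s>0,\ \pm w>\sigma s\}$ we have $\psi(x)=\frac\gamma2\ip{n_\pm}x^2$, where $n_\pm=(-\sigma,\pm1)$ and $\gamma=\tau\kappa/(1+\kappa\sigma^2)$. For $x\in S_+$ and $x_+\in S_-$ the equation therefore reads
\begin{equation}\label{eq:cycle}
\begin{pmatrix}1+\lambda&b\\b&\kappa+\lambda\end{pmatrix}x_+=\lambda x,\qquad b\coloneqq2\gamma\sigma=\frac{2\tau\kappa\sigma}{1+\kappa\sigma^2}<\sqrt\kappa .
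\end{equation}

\emph{Step 2: the map of slopes.} The step and the tests are invariant under positive scaling of $x$ and under $w\mapsto-w$. So let $x=(1,m)$ with $\sigma<m<\kappa^{-1/2}$, and note that $bm<1$. The solution of \eqref{eq:cycle} is $x_+=t(1,-m')$, where
\begin{equation}\label{eq:Phi}
m'=\Phi_\lambda(m)\coloneqq\frac{b-(1+\lambda)m}{\kappa+\lambda-bm},\qquad t=\frac{\lambda(\kappa+\lambda-bm)}{(1+\lambda)(\kappa+\lambda)-b^2}=\frac\lambda{1+\lambda-bm'}>0 .
\end{equation}
It is the trial point whenever $m'>\sigma$. Differentiation gives
\begin{equation}\label{eq:dPhi}
\partial_\lambda\Phi_\lambda(m)=-\frac{(\kappa-1)m+b(1-m^2)}{(\kappa+\lambda-bm)^2}<0,\qquad\Phi_\lambda'(m)=-\frac{1+\lambda-bm'}{\kappa+\lambda-bm}.
\end{equation}
At a fixed point, $\Phi_\lambda'\in(-1,0)$. We have $F'(x_+)=t(1,-\kappa m')$ and $-\lambda d=t(1-bm',\,b-\kappa m')$. The first test is thus equivalent to
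\[
Q(m')\ge0,\qquad\text{where}\quad Q(m')\coloneqq\kappa^2m'^2-2(1+\kappa)bm'+1 .
\]

\emph{Step 3: a limiting configuration.} We first evaluate these formulas in the boundary case $\tau=1$, $\sigma=m$. For $\theta\in(0,1/(3\kappa))$ put
\begin{equation}\label{eq:limit}
m_0=\sqrt{\theta/\kappa},\qquad b=\frac{2\kappa m_0}{1+\theta},\qquad\lambda=\frac{\kappa-1}2\cdot\frac{1-\theta}{1+\theta}>\frac{\kappa-1}4 .
\end{equation}
Substitution in \eqref{eq:Phi} gives $\Phi_\lambda(m_0)=m_0$ and $t=(\kappa-1)/(\kappa+1)$. The second test holds strictly, because
\[
F(x)-F(x_+)=\frac{2\kappa(1+\theta)}{(\kappa+1)^2},\qquad\lambda\|d\|^2=\frac{4\lambda(1+\kappa\theta)}{(\kappa+1)^2}<\frac{8\kappa}{3(\kappa+1)^2}.
\]
For the first test we compute
\[
(1+\theta)\,Q(m_0)=\kappa\theta^2-3(1+\kappa)\theta+1 .
\]
The right-hand side is positive at $\theta=0$ and negative at $\theta=1/(3\kappa)$. Let $\theta^*$ be its root in between.

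At $\theta=\theta^*$, the roots of $Q$ are $m_0$ and $1/(\kappa^2m_0)=m_0/(\kappa\theta)>3m_0$. By \eqref{eq:dPhi},
\[
m_0<\Phi_{\lambda/2}(m_0)<\Phi_0(m_0)=\frac{2\kappa-1-\theta}{\kappa+\kappa\theta-2\theta}\,m_0<2m_0 ,
\]
where the last inequality follows from $3\theta<1$. Hence $Q(\Phi_{\lambda/2}(m_0))<0$. Now fix $\theta$ slightly below $\theta^*$. Then
\begin{equation}\label{eq:strict}
Q(\Phi_\lambda(m_0))>0>Q(\Phi_{\lambda/2}(m_0)).
\end{equation}

\emph{Step 4: perturbation.} Keep $b$ and decrease $\lambda$ slightly. By \eqref{eq:dPhi}, the fixed point of $\Phi_\lambda$ moves to some $m_\lambda>m_0$. If the decrease is small, then $\lambda>(\kappa-1)/4$, the second test and \eqref{eq:strict} hold strictly at $m_\lambda$, and $t>(1-\varepsilon)(\kappa-1)/(\kappa+1)$ there. Choose
\[
\sigma\in(m_0,m_\lambda),\qquad\tau=\frac{b(1+\kappa\sigma^2)}{2\kappa\sigma}.
\]
This reproduces $b$ in \eqref{eq:cycle}. We have $\tau<1$, because $\sigma\mapsto\sigma/(1+\kappa\sigma^2)$ increases on $(0,\kappa^{-1/2})$.

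Take a small closed interval $I\subset(\sigma,\kappa^{-1/2})$ centred at $m_\lambda$. For every $\Lambda_0$ close enough to $\lambda$, the map $\Phi_{\Lambda_0}$ is a contraction of $I$ into itself. At all slopes in $I$, the value $\Lambda_0$ is accepted and $\Lambda_0/2$ is rejected. So if $x_0\in S_+$ has its slope in $I$, the iterates alternate between $S_+$ and $S_-$ with $\lambda_k=\Lambda_0$. Their absolute slopes converge to the fixed point of $\Phi_{\Lambda_0}$, and $\|x_{k+1}\|/\|x_k\|$ converges to the corresponding value of $t$.
\end{proof}

\begin{remark}
In the configuration \eqref{eq:limit}, the iterates are exactly those of gradient descent with step size $2/(1+\kappa)$. Multiplying $f,\psi,H$ and $\Lambda_0$ by a common constant does not change the iterates, so any prescribed $\Lambda_0$ can be accommodated. Adding a third variable $z$ and the term $|z|$ to $\psi$ gives the same behaviour on the proper submanifold $\{z=0\}$.
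\end{remark}

\subsection{A matching bound on the regularisation parameter}
\begin{prop}[Asymptotic size of $\lambda_k$]\label{prop:upper}
Let Assumption \ref{ass:main} hold, and let $A$ be nonsingular with condition number $\kappa$ on $T$. Then
\[
\limsup_{k\to\infty}\lambda_k\le2L\min\{\kappa-1,2\}.
\]
In particular, convergence is Q-superlinear if $\kappa=1$, for instance if $\dim\M=1$.
\end{prop}
\begin{proof}
An iteration that does not backtrack halves the parameter. It therefore suffices to bound $\lambda=\lambda_k/2$ along backtracking iterations with $\lambda\ge\varepsilon$, for any fixed $\varepsilon>0$. Write $x=x_k$ and $\tilde x=\tilde x_k$. By Lemma \ref{lem:tests}(ii),
\begin{equation}\label{eq:rejected}
\tfrac12\lambda\|\tilde x-x\|<\|E(x,\tilde x)\|,
\end{equation}
which already gives $\lambda<2L$.

Let $a-\delta$ and $a+\delta$ be the extreme eigenvalues of $A$ on $T$, and let $t=\lambda/(a+\lambda)$. Choose $u\in\M$ with $u=tx+O(\|x\|^2)$. By continuity of $\partial F|_{\M}$, choose $v\in\partial F(u)$ with $v=o(1)$. Then $v-E(x,u)+\lambda(u-x)$ is a subgradient at $u$ of the $\lambda$-strongly convex model in \eqref{eq:step}, whose minimiser is $\tilde x$. Thus
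\[
\lambda\|u-\tilde x\|^2\le\ip{v-E(x,u)+\lambda(u-x)}{u-\tilde x}.
\]
The vector $v-\grad F(u)$ is normal to $\M$ at $u$ and tends to zero. Since $\tilde x\in\M$, it contributes $o(\|u-\tilde x\|^2)$. By Lemma \ref{lem:ray}, the remaining vector is
\[
\grad F(u)-E(x,u)+\lambda(u-x)=t(A-aI)x+o(\|x\|),
\]
of norm at most $(t\delta+o(1))\|x\|$. Consequently
\[
\|\tilde x-tx\|\le\frac{\delta+o(1)}{a+\lambda}\|x\|,\qquad\|\tilde x-x\|\ge\frac{a-\delta-o(1)}{a+\lambda}\|x\| .
\]
Lemma \ref{lem:ray} and \eqref{eq:rejected} now give $\lambda\le2L\delta/(a-\delta)+o(1)=L(\kappa-1)+o(1)$. The last claim follows from \eqref{eq:contract}.
\end{proof}

For $L=\kappa$ the bound is at most $6(\kappa-1)$. Theorem \ref{thm:linear} therefore attains it within a factor of $24$ for every $\kappa>1$.

\subsection{Compatibility of the Newton derivative with the manifold}
The proof of \cite[Lemma 6.11]{ADPS} identifies a Newton derivative with a classical one. This amounts to
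\begin{equation}\label{eq:compat}
H(x)v=D(\nabla f|_{\M})(x)\,v\qquad\text{for all }x\in\M\text{ near }x^*\text{ and all }v\text{ tangent to }\M\text{ at }x .
\end{equation}
With \eqref{eq:compat} as an additional hypothesis, that step is justified, and Assumption \ref{ass:tan} holds as well. However, \eqref{eq:compat} is not automatic. The next example satisfies every stated hypothesis of \cite[Theorem 6.15]{ADPS} and violates its conclusion.

\begin{prop}\label{prop:compat}
Let $\alpha=1/2$ and $\beta\in(0,1/2)$. On $\R^2\times\R$ let $\psi(y,z)=|z|$ and $\M=\{z=0\}$. There are a strongly convex piecewise quadratic $f$ and a selection $H$ of the Hessians of its pieces such that Assumption \ref{ass:main} holds and $\nabla f|_{\M}$ is linear, while for some $(x_0,\Lambda_0)$ the ratio $\|x_{k+1}\|/\|x_k\|$ is a positive constant.
\end{prop}
\begin{proof}
Take $A,b,\lambda,m_\lambda$ from the proof of Theorem \ref{thm:linear}, but now set $\sigma=m_\lambda$. Let $n_\pm=(-\sigma,\pm1)$ and $\gamma=b/(2\sigma)$. As before $\gamma<\kappa/(1+\kappa\sigma^2)$, so $A_\pm\coloneqq A-\gamma n_\pm n_\pm^\top\succ0$.

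Put $h(u)=\max\{0,u\}^2$. Define $G(u,z)=0$ for $z\le0$ and
\[
G(u,z)=\tfrac14\big(h(u+3z)-3h(u+z)+3h(u-z)-h(u-3z)\big)\quad\text{for }z>0 .
\]
This function is piecewise quadratic and vanishes for $|u|\ge3z$. It satisfies $\partial_u^2G\ge-1$ on every piece, and it equals $(3z^2-u^2)/2$ on the central piece $|u|\le z$. Let
\[
f(y,z)=\tfrac12\ip{Ay}y+\gamma G(\ip{n_+}y,z)+\gamma G(\ip{n_-}y,-z)+Nz^2 .
\]
The two middle terms are supported in opposite half-spaces. Hence the $y$-block of the Hessian is positive definite on every piece, and $f$ is strongly convex for large $N$. On $\M$ we have $\nabla f=(Ay,0)$. On the ray through $(1,\pm\sigma,0)$, let $H$ be the Hessian of the corresponding central piece. It is block diagonal with $y$-block $A_\pm$. Elsewhere choose any piece containing the point. Assumption \ref{ass:main} then holds.

At $x=(y,0)$ with $y=(1,\sigma)$, the trial point is $(y_+,0)$ with $(A_++\lambda I)y_+=\lambda y$, and $F'(x_+)=(Ay_+,0)$. The solution $t(1,-\sigma)$ of \eqref{eq:cycle} is orthogonal to $n_-$, so it equals $y_+$. It passes both tests, exactly as before.

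It remains to check that $\lambda/2$ is rejected. In the configuration \eqref{eq:limit} with $\theta=\theta^*$ and $\sigma=m_0$, the matrix $A_+$ has rank one and its range is spanned by $Ay$. The step is then parallel to $Ay$ for every value of the regularisation parameter, so $\|E\|/\|d\|$ does not depend on that value. By $Q(m_0)=0$ and Lemma \ref{lem:tests}(i), this ratio equals $\lambda$. Thus $\lambda/2$ fails the first test strictly. This persists if the perturbations in Steps 3 and 4 are small enough. Starting from $x_0=(1,\sigma,0)$ and $\Lambda_0=\lambda$, the iterates alternate between the two rays with $\|x_{k+1}\|=t\|x_k\|$.
\end{proof}

Unlike our other two examples, this one requires the iterates to land exactly on kinks.

\section{Superlinear convergence under tangential continuity}\label{sec:super}
In this section Assumptions \ref{ass:main} and \ref{ass:tan} are both in force. We first relate the method to inverse iteration and then derive the two guarantees.

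\subsection{Technical preliminaries}
Put $\omega_k\coloneqq\omega((1+C)\|x_k\|)$, with $C$ from \eqref{eq:length}.

\begin{lem}\label{lem:inverse}
For large $k$ and $(\lambda,x_+)\in\{(\lambda_k,x_{k+1}),(\lambda_k/2,\tilde x_k)\}$,
\[
(A+\lambda I)x_+=\lambda x_k+O(\omega_k\|x_k\|).
\]
\end{lem}
\begin{proof}
Write $x=x_k$. The first bound in \eqref{eq:modulus}, used at $x$ and at $x_+$, gives
\[
E(x,x_+)=(H(x_+)-H(x))x_++O(\omega_k\|x\|).
\]
Both points lie on $\M$, and $x_+=Px_++O(\|x\|^2)$. The last bound in \eqref{eq:modulus} therefore gives $PE(x,x_+)=O(\omega_k\|x\|)$. Now apply $P_{x_+}=P+O(\|x\|)$ to $F'(x_+)=E(x,x_+)-\lambda d$, and use $Pd=d+O(\|x\|^2)$. This yields $\grad F(x_+)=-\lambda d+O(\omega_k\|x\|)$. The second bound in \eqref{eq:modulus} completes the proof.
\end{proof}

For $u\ne0$ define the Rayleigh quotient and its residual,
\[
a(u)\coloneqq\frac{\ip{Au}u}{\|u\|^2},\qquad V(u)\coloneqq\frac{\|Au-a(u)u\|^2}{\|u\|^2}.
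\]
Both are Lipschitz functions of $u/\|u\|$. The following is a quantitative form of a classical property of inverse iteration.

\begin{lem}\label{lem:rayleigh}
Let $u\ne0$ be a combination of eigenvectors of $A$ with eigenvalues at least $a_-\ge0$, and let $\lambda>0$. Then
\[
a\big((A+\lambda I)^{-1}u\big)\le a(u)-\frac{2(a_-+\lambda)^2}{(\|A\|+\lambda)^3}V(u).
\]
\end{lem}
\begin{proof}
Let $X,X'$ be independent random eigenvalues, distributed according to the squared coordinates of $u/\|u\|$ in an eigenbasis. Then $\mathbb EX=a(u)$ and $\operatorname{Var}X=V(u)$. With $W(X)=(X+\lambda)^{-2}$,
\[
a(u)-a\big((A+\lambda I)^{-1}u\big)=\mathbb EX-\frac{\mathbb E[XW(X)]}{\mathbb EW(X)}=\frac{\mathbb E[(X-X')(W(X')-W(X))]}{2\,\mathbb EW(X)} .
\]
On $[a_-,\|A\|]$ we have $-W'\ge2(\|A\|+\lambda)^{-3}$ and $W\le(a_-+\lambda)^{-2}$. The claim follows.
\end{proof}

Call an index $k$ \emph{$\varepsilon$-bad} if iteration $k$ backtracks and $\lambda_k\ge\varepsilon$.

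\begin{lem}\label{lem:bad}
Let $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]\itemsep=0em
\item There is $\delta>0$ such that $V(x_k)\ge\delta$ for all large $\varepsilon$-bad $k$.
\item If $k$ is large and $\lambda_k\ge\varepsilon$, then $[k-\log_2(\bar\lambda/\varepsilon),\,k]$ contains an $\varepsilon$-bad index.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\lambda=\lambda_k/2\ge\varepsilon/2$ and $t=\lambda/(a(x_k)+\lambda)\in(0,1]$. By Lemma \ref{lem:inverse},
\[
(A+\lambda I)(\tilde x_k-tx_k)=-t(A-a(x_k)I)x_k+o(\|x_k\|).
\]
Hence $\dist(\tilde x_k,[0,x_k])\le(\sqrt{V(x_k)}/\lambda+o(1))\|x_k\|$. Since $\tilde x_k$ was rejected, \eqref{eq:rejected} holds. Together with \eqref{eq:length} and Lemma \ref{lem:ray}, it gives $c\lambda^2\le L\sqrt{V(x_k)}+o(1)$.

(ii) If iteration $j\ge1$ does not backtrack, then $\lambda_{j-1}=2\lambda_j$. Going backwards from $k$, this can happen at most $\log_2(\bar\lambda/\varepsilon)$ times in a row.
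\end{proof}

\subsection{R-superlinear convergence for every modulus}
\begin{theorem}[R-superlinear convergence]\label{thm:R}
Let Assumptions \ref{ass:main} and \ref{ass:tan} hold. Then, for every $\varepsilon>0$, the set $\{k:\lambda_k\ge\varepsilon\}$ has density zero, and $x_k\to x^*$ R-superlinearly.
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and $N\in\mathbb N$, and let $k_0$ be $\varepsilon$-bad. For $k_0\le k<k_0+N$ we have $\lambda_k\ge2^{-N}\varepsilon$. As $k_0\to\infty$, Lemma \ref{lem:inverse} therefore gives
\begin{equation}\label{eq:perturbed}
x_{k+1}=\lambda_k(A+\lambda_kI)^{-1}\big(x_k+o(\|x_k\|)\big)
\end{equation}
throughout this window. By Lemma \ref{lem:rayleigh} with $a_-=0$, each step in the window satisfies $a(x_{k+1})\le a(x_k)+o(1)$. By Lemma \ref{lem:bad}(i), each $\varepsilon$-bad step satisfies
\[
a(x_{k+1})\le a(x_k)-\delta'+o(1),\qquad\delta'\coloneqq\frac{2\varepsilon^2\delta}{(\|A\|+\bar\lambda)^3}.
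\]
Since $0\le a\le\|A\|$, the window contains at most $(\|A\|+1)/\delta'$ bad indices once $k_0$ is large. This number does not depend on $N$.

The large bad indices can be covered by disjoint windows of length $N$, each beginning at a bad index. Their upper density is thus at most $(\|A\|+1)/(\delta'N)$ for every $N$, and so it is zero. By Lemma \ref{lem:bad}(ii), the same holds for $\{k:\lambda_k\ge\varepsilon\}$. Multiplying the estimates $\|x_{k+1}\|\le C\lambda_k^\nu\|x_k\|$ and using $\lambda_k\le\bar\lambda$ gives $\limsup_k\|x_k\|^{1/k}\le C\varepsilon^\nu$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Q-superlinear convergence below the critical modulus}
\begin{theorem}[Q-superlinear convergence]\label{thm:Q}
Let Assumptions \ref{ass:main} and \ref{ass:tan} hold. Suppose that, as $r\to0$, either $\omega(r)=o(\omega_*(r))$ and $A$ is nonsingular, or $\omega(r)=o(\omega_*(r)^{\sqrt2})$. Then $\lambda_k\to0$ and $x_k\to x^*$ Q-superlinearly.
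\end{theorem}
\begin{proof}
With $\nu$ from Lemma \ref{lem:basic}, both hypotheses imply $\omega=o(\Omega)$, where $\Omega(r)=2^{-\sqrt{(2/\nu)\log_2(1/r)}}$.

\emph{Step 1: the remainders are small compared with $\lambda_k$.} We claim that $\Omega(\|x_k\|)\le C\lambda_k$ for large $k$. Fix $k_0$ from which on \eqref{eq:contract} holds and $\|x_k\|\le1$. Put $n=\lfloor\log_2(\lambda_{k_0}/\lambda_k)\rfloor$. If $n\le0$, the claim follows from $\Omega\le1$. Otherwise, the halving rule gives $n\le k-k_0$ and $\lambda_{k-i}\le2^i\lambda_k\le2^{i-n}\lambda_{k_0}$ for $1\le i\le n$. By \eqref{eq:contract},
\[
\|x_k\|\le C^n2^{-\nu n(n-1)/2}.
\]
Hence $\sqrt{(2/\nu)\log_2(1/\|x_k\|)}\ge n-C$, and $\Omega(\|x_k\|)\le C2^{-n}\le C\lambda_k$ as claimed. Since $\Omega(Cr)=O(\Omega(r))$, it follows that $\omega_k=o(\lambda_k)$. So \eqref{eq:perturbed} now holds along the whole sequence.

\emph{Step 2: the kernel component is negligible.} Write $x_k=y_k+z_k$ with $y_k\in\operatorname{range}A$ and $z_k\in\ker A$. By \eqref{eq:perturbed}, $z_{k+1}-z_k=o(\|x_k\|)$. Summing from $k$ to infinity and using \eqref{eq:contract} gives $z_k=o(\|x_k\|)$. In particular $A\ne0$.

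Project \eqref{eq:perturbed} onto $\operatorname{range}A$ and apply Lemma \ref{lem:rayleigh}, with $a_-$ the smallest positive eigenvalue of $A$. The constant in that lemma is now bounded below for $\lambda\in(0,\bar\lambda]$. Therefore
\begin{equation}\label{eq:almost}
a(x_{k+1})\le a(x_k)-cV(x_k)+o(1).
\end{equation}

\emph{Step 3: alignment.} Suppose that $a(x_k)$ does not converge. Choose $s<s'$ strictly between its lower and upper limits such that $[s,s']$ contains no eigenvalue of $A$. We have $V(u)\ge\dist(a(u),\operatorname{spec}A)^2$. For large $k$, \eqref{eq:almost} thus gives $a(x_{k+1})\le a(x_k)$ if $a(x_k)\in[s,s']$, and $a(x_{k+1})\le s'$ if $a(x_k)<s$. The sequence is eventually at most $s'$, which is a contradiction.

So $a(x_k)$ converges, and \eqref{eq:almost} gives $V(x_k)\to0$. By Lemma \ref{lem:bad}(i), there are only finitely many $\varepsilon$-bad indices for each $\varepsilon$. By Lemma \ref{lem:bad}(ii), $\lambda_k\to0$, and \eqref{eq:contract} gives Q-superlinear convergence.
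\end{proof}

In particular, \alg{} converges Q-superlinearly on the problem of Remark \ref{rem:svr}, whether or not its solution is unique.

\section{Failure of Q-superlinear convergence at the critical modulus}\label{sec:critical}
In this section we show that $o(\omega_*)$ cannot be replaced by $O(\omega_*)$. In the example, the iterates align with an eigenvector while $\lambda_k$ decreases. A remainder of size $\lambda_k$ then moves them across a kink of the normal derivative. On the way back across the kink, the first test rejects every small value of $\lambda$.

\begin{theorem}[Sharpness of the critical modulus]\label{thm:critical}
Let $\alpha\in(0,1/2]$, $\beta\in(0,1/2)$, $q\in(0,1)$ and $\Lambda_0=1$. On $\R^2\times\R$ let $\psi(y,z)=|z|$ and $\M=\{z=0\}$. There are a strongly convex $f$ and a Newton derivative $H$ such that Assumptions \ref{ass:main} and \ref{ass:tan} hold, $A=\diag(1,2)$ on $T$, and $\omega=O(\omega_*)$. For all $x_0$ in an open ball, $H(x_k)$ is the classical Hessian of $f$ at every iterate, and
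\[
\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}\ge q,\qquad\limsup_{k\to\infty}\frac{\|x_{k+\ell}\|}{\|x_k\|}>0\quad\text{for every }\ell\ge1 .
\]
\end{theorem}
\begin{proof}
Fix
\[
K=\frac{84}{\alpha(1-q)},\qquad\sigma=\frac1{10},\qquad\sigma'=\sigma+\eta,\qquad\frac1{200K}<\eta<\frac1{100K}.
\]
Write $y=(s,w)$ and $u=w-\sigma s$, and call $w/s$ the slope of $y$. With $A=\diag(1,2)$, let
\begin{align*}
f(y,z)&=\varphi(y)-\tfrac14u^2+\tfrac14\max\{0,u-Kz\}^2+\tfrac14\max\{0,-u-Kz\}^2+\tfrac12z^2,\\
\varphi(y)&=\tfrac12\ip{Ay}y-\sum_{j\ge1}p_j\,w\,\chi(\|y\|/\rho_j).
\end{align*}
Here $\chi$ is smooth, supported in $(1/2,2)$ and equal to $1$ near $1$. The numbers $p_j,\rho_j>0$ are chosen in Step 3, with disjoint annuli $\rho_j/2\le\|y\|\le2\rho_j$. We define $H$ by termwise differentiation, giving each hinge the weight $1/2$ at its kink. On $\M$ we have $f=\varphi$ and $\partial_zf=-\frac K2|u|$, and the tangential block of $H$ is $\nabla^2\varphi$.

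\emph{Step 1: the trial points.} Let $x=(y,0)$ with $u\ne0$. Suppose that $\varphi$ equals $\frac12\ip{Ay}y-pw$ near $y$, for some $p\ge0$. Set
\begin{equation}\label{eq:trial}
s_+=\frac{\lambda s}{1+\lambda},\qquad w_+=\frac{\lambda w+p}{2+\lambda},\qquad u_+=w_+-\sigma s_+ .
\end{equation}
At $(y_+,0)$, the smooth part of the model in \eqref{eq:step} has zero $y$-gradient and $z$-derivative $-\frac K2\operatorname{sign}(u)u_+$. All points below satisfy $\|y_+\|\le1/K$, so this derivative lies in $(-1,1)$ and $x_+=(y_+,0)$. The two components of $E(x,x_+)$ satisfy
\begin{equation}\label{eq:error}
E_y=\nabla\varphi(y_+)-Ay_++(0,p),\qquad|E_z|=\begin{cases}K|u_+|&\text{if }uu_+<0,\\0&\text{otherwise.}\end{cases}
\end{equation}
If $p=0$, then also $\lambda\|d\|=\|Ay_+\|$.

\emph{Step 2: a slow step.} Let $y$ have slope $\sigma'$ and $s>0$. Suppose that $y$ and its trial points avoid the annuli. Then $E_y=0$ and
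\[
-u_+=\Big(\frac{\sigma'}{2+\lambda}-\eta\Big)s_+\le\frac{\sigma s_+}{2+\lambda},\qquad s_+\le\lambda\|d\|\le2s_+ .
\]
If $2+\lambda\le\alpha K/21$, then $\|F'(x_+)\|\ge|E_z|\ge(2.1/\alpha-0.01)s_+>\lambda\|d\|/\alpha$, and the trial is rejected by Lemma \ref{lem:tests}(iii). If $2+\lambda\ge K/5$, then $|E_z|\le s_+/2$, and it is accepted by Lemma \ref{lem:tests}(ii). So there is a smallest accepted power of two, $\lambda^\sharp$, and
\[
4<\alpha K/21<2+\lambda^\sharp<2K/5 .
\]
The step with $\lambda^\sharp$ leads to a positive slope of at most $\sigma'-1/(4K)\le\sigma-1/(5K)$. It satisfies
\begin{equation}\label{eq:slow}
\frac{\|x_+\|}{\|x\|}\ge\frac{\lambda^\sharp}{2+\lambda^\sharp}>1-\frac{42}{\alpha K}>q .
\end{equation}

The tests here do not depend on $s$ or on the $p_j,\rho_j$. Thus $\lambda^\sharp$ is a function of the slope $\sigma'$, determined by finitely many semialgebraic conditions. It is locally constant outside a finite set, and we fix $\eta$ so that $\sigma'$ avoids this set.

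\emph{Step 3: the reference sequence.} Start at $x_0=(1/(2K),0,0)$. We define the sequence in cycles by \eqref{eq:trial}. Cycle $j$ begins at a slope in $[0,\sigma-1/(5K)]$, with a first trial value $\Lambda\in[1,K]$ that is a power of two. For a large integer $n=n_j\ge j$, it consists of three parts.
\begin{enumerate}[label=(\alph*)]\itemsep=0em
\item Take $n$ steps with $p=0$ and $\lambda=\Lambda,\Lambda/2,\dots,2^{1-n}\Lambda$. The slope does not increase. Call the point reached $y=(s,w)$ and set $\rho_j=\|y\|$.
\item Take one step with $\lambda=\lambda^{(j)}\coloneqq2^{-n}\Lambda\le1$ and
\[
p=p_j\coloneqq\lambda\Big(\frac{2+\lambda}{1+\lambda}\,\sigma's-w\Big)\in(0,\,0.22\,\lambda s].
\]
This leads to slope $\sigma'$.
\item Try $\lambda^{(j)}/2,\lambda^{(j)},\dots,\lambda^\sharp$ with $p=0$, and take the step with $\lambda^\sharp$. The next cycle begins with $\Lambda=\lambda^\sharp/2$.
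\end{enumerate}
The last step in (a) and the step in (b) each multiply the norm by at most $2\lambda^{(j)}$. Trials with $p=0$ decrease the norm, and the earlier cycles contain finitely many points, all nonzero. For large $n$, all iterates and trial points other than $y$ therefore have norms outside $[\rho_j/4,4\rho_j]$. In particular, the annuli are disjoint.

The $i$-th step in (a) multiplies $s$ by at least $2^{-i}$. If the cycle begins at $s=s^{(0)}$, then for large $n$
\[
\rho_j\ge s^{(0)}2^{-n(n+1)/2}\ge2^{-(n+1)^2/2},\qquad\text{so that}\qquad\lambda^{(j)}\le2K\omega_*(\rho_j).
\]
The Hessian of the $j$-th term in the sum defining $\varphi$ has norm at most $C_\chi p_j/\rho_j\le C_\chi\lambda^{(j)}$. We take $n$ so large that this is also at most $1/4$.

\emph{Step 4: the assumptions.} By these bounds, $\varphi\in C^2(\R^2)$, $\|\nabla^2\varphi-A\|\le1/4$ everywhere, and $\|\nabla^2\varphi(y)-A\|=O(\omega_*(\|y\|))$ as $y\to0$. The Hessian of $u^2/4$ has norm $0.505$. Hence $f$ is strongly convex, $H$ is bounded and positive definite, and the PL condition holds.

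The function $f-\varphi$ is piecewise quadratic and positively homogeneous of degree two. So $H$ is a Newton derivative everywhere, and only $\varphi$ contributes to the remainders in \eqref{eq:modulus}. The minimiser is $0$, and $\partial F=\nabla f+(\{0\}\times[-1,1])$ on $\M$, with $\nabla f(0)=0$. Thus Assumptions \ref{ass:main} and \ref{ass:tan} hold with $\omega=O(\omega_*)$.

\emph{Step 5: the algorithm follows the sequence.} We use \eqref{eq:error} and Lemma \ref{lem:tests}(ii). In (a) the sign of $u$ does not change, so $E=0$ except in the last step. In that step, $\|E\|=p_j\le0.22\,s$, while $\lambda\|d\|=\|Ay\|\ge s$. In (b),
\[
\|E\|\le p_j+K\eta s_+\le0.23\,\lambda s,\qquad\tfrac12\lambda\|d\|\ge\frac{\lambda s}{2(1+\lambda)}\ge0.25\,\lambda s .
\]
So the first trial is accepted throughout (a) and (b). Part (c) is Step 2.

The first claim now follows from \eqref{eq:slow}. For the second, take $j>\ell$. The $\ell$ steps beginning with part (c) of cycle $j$ have $p=0$ and $\lambda\ge2^{-\ell}$. Each multiplies the norm by at least $\lambda/(2+\lambda)$, which gives a lower bound independent of $j$.

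\emph{Step 6: nearby starting points.} Let $\hat x_0$ be close to $x_0$. Near $x_0$ and near $x_1$, the function $f$ is one and the same quadratic, and the optimality condition in $z$ holds strictly. So the first trial is accepted and gives a point $\hat x_1\in\M$ close to $x_1$.

Continue from $\hat x_1$ by \eqref{eq:trial}, with the same values of $\lambda$ and $p$ as in the reference sequence. Then $\hat s_k=\tau s_k$ with $\tau$ independent of $k$, and the slopes $m_k,\hat m_k$ satisfy
\[
\hat m_{k+1}-m_{k+1}=\frac{1+\lambda}{2+\lambda}\Big(\hat m_k-m_k+\frac p{\lambda s_k}\big(\tau^{-1}-1\big)\Big).
\]
The prefactor is less than $1$. When $p\ne0$ it is at most $2/3$, and $p/(\lambda s_k)\le1/2$. By induction,
\[
|\hat m_k-m_k|\le\max\{|\hat m_1-m_1|,\,|\tau^{-1}-1|\}\qquad\text{for all }k\ge1 .
\]
The signs of $u$, the positions relative to the annuli and the inequalities of Step 5 all hold with relative margins independent of $k$. Moreover, $\lambda^\sharp$ is locally constant in the slope. For $\hat x_0$ close enough to $x_0$, the algorithm therefore makes the same decisions and generates $(\hat x_k)$, and the same lower bounds apply.
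\end{proof}

\begin{remark}
By \cite[Proposition 6.5]{ADPS}, the Dennis--Mor\'e-type condition of that paper implies $\lambda_k\to0$. It therefore fails in this example, although the convergence is R-superlinear by Theorem \ref{thm:R}.
\end{remark}

\section*{Conclusion}
Identification of a manifold on which the objective is $C^2$ does not by itself make \alg{} superlinearly convergent. Under Assumption \ref{ass:main} alone, its asymptotic factor can be arbitrarily close to that of steepest descent. Continuity of the tangential block of the Newton derivative restores R-superlinear convergence. For a nonsingular reduced Hessian, Q-superlinear convergence is then guaranteed for moduli $o(\omega_*)$ and can fail for moduli $O(\omega_*)$.

Two points remain open. The examples of Section \ref{sec:linear} are proved only for the standard value $\alpha=1/2$. For a singular reduced Hessian, we do not know whether $\omega_*^{\sqrt2}$ in Theorem \ref{thm:Q} can be replaced by $\omega_*$.

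\end{document}
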